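\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}
\title{Gradient Aggregation in Split Federated Learning:\\ Floor-Free Convergence and Downlink Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split Federated Learning (SFL) normally returns a separate smashed-data gradient to each of its $N$ clients. Liang et al.\ broadcast only the average of these gradients, and their convergence bound contains an error floor $\Gamma$ that does not decay with training. We add $p$ sampled corrections per step to their broadcast, for any $p>0$. This reduces the floor to a term of order $\min\{\Gamma,\sqrt{L\Delta\Lambda/(pK)}\}$ on arbitrarily heterogeneous data. Here $K$ is the number of steps, $L$ the smoothness constant, $\Delta$ the initial gap, and $\Lambda$ the second moment of the aggregation error. We then prove a lower bound for all randomized protocols with a given number of downlink bits, allowing arbitrary coding, an unlimited uplink, and cooperation among clients. For $p\ge1$ and under a mild dimension condition, the bounds agree up to a factor that depends only on the word length. In particular, a broadcast of fixed size permits exact convergence but not a linear speedup in $N$. For identically distributed data, we also remove the floor without changing the broadcast.
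\end{abstract}

\section{Introduction}
Edge networks are increasingly asked to train models that are too large for the devices holding the data. Federated Learning (FL) keeps the data local and trains in parallel, but each device must run the whole model. Split Learning (SL) moves the upper layers to a server, but serves one device at a time. Split Federated Learning (SFL) \cite{Thapa} offers both parallelism and offloading. Each client uploads the activations at a cutting point, called smashed data, and receives the gradient of the loss with respect to them.

The downlink load of SFL therefore grows linearly with the number of clients. Broadcasting a single averaged gradient avoids this growth, but biases the client-side updates. This work determines how much accuracy such a saving has to cost.

\subsection{Related Work}
Convergence analyses of SFL mostly assume individual feedback. The authors in \cite{Han} treated heterogeneous data under full and partial participation, and the authors in \cite{Zhao} covered cutting points that vary across clients and steps. In both works, every participating client receives its own gradient.

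A second line of work reduces the feedback. In \cite{Pal}, some clients receive an averaged gradient and the others receive their own; the scheme was evaluated experimentally. A fraction of the last-layer gradients is aggregated in \cite{Lin}, while \cite{Hsieh,Oh,SplitLite} compress the exchanged vectors. The closest work is SFL with Gradient Aggregation (SFL-GA) of Liang et al.\ \cite{Liang}. For $T$ rounds of $\tau$ steps, learning rate $\eta$, client weights $\rho_n$ and variance $\sigma^2$, their Theorem~2 bounds the average squared gradient norm by
\begin{equation}\label{old}
\frac{4\Delta}{\eta\tau T}+\frac4T\sum_{t=1}^T\Gamma_t+4L\eta\sigma^2\sum_{n=1}^N\rho_n^2+5L^2\eta^2\sigma^2(\tau-1).
\end{equation}
Here $\Gamma_t$ bounds the squared bias at the cutting point of round $t$, and we have written the first term with the initial gap $\Delta$, as telescoping gives it. No choice of $\eta$ or $T$ reduces the second term. Such floors are familiar from Stochastic Gradient Descent (SGD) with biased gradients \cite{Ajalloeian}.

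On the converse side, the authors in \cite{Carmon,Arjevani} determined the oracle complexity of nonconvex optimization using chain functions. Limits on server-to-worker communication were derived in \cite{Gruntkowska,Tyurin}, and \cite{Tyurin} showed that the downlink restricts scalability even on identically distributed data. Those bounds concern zero-respecting methods with random sparsification, where each worker can compute complete gradients. They do not cover arbitrary codes, or a gradient whose two factors are held by different parties.

\subsection{Motivation and Contribution}
Bound \eqref{old} leaves open whether the floor is the price of a small downlink or only of plain averaging. We show that it is the latter, and we identify the actual price.
\begin{itemize}
\item \textbf{Floor-free convergence:} Under the assumptions used in \cite{Liang}, a sampled correction replaces each $\Gamma_t$ in \eqref{old} by a quantity below $\min\{\Gamma_t,L\eta\Lambda_t/p\}$, where $\Lambda_t\le4\sigma^2$ (Theorem~\ref{main}).
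\item \textbf{Correction without communication:} For identically distributed data, the clients can remove the floor using the original broadcast alone. For general data this is impossible (Theorem~\ref{plain}).
\item \textbf{Matching lower bound:} With $m$-dimensional smashed data, every protocol that uses $B$ downlink bits has worst-case error $\Omega(\min\{L\Delta,\Gamma,\sqrt{L\Delta\Lambda m/B}\})$, under a mild condition on $m$ (Theorem~\ref{lower}).
\end{itemize}
The sampled correction is the difference estimator of survey sampling \cite{Sarndal}, and the use of two learning rates follows \cite{Scaffold}. The lower bound adapts the chain, the bounded reparametrization and the smooth progress indicator of \cite{Carmon,Arjevani}. It also uses the standard device of enumerating communication transcripts. Its new ingredient is a split of the chain in which the clients see the next link only through a one-time pad held by the server.

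Section~II describes the system, Section~III gives the convergence results, and Section~IV establishes their optimality. Section~V concludes, and the proofs are in the appendices.

Norms are Euclidean unless stated otherwise. For a random vector we write $\Var(\mathbf a)=\E\|\mathbf a-\E\mathbf a\|^2$. Also, $[k]=\{1,\dots,k\}$, and $K=\tau T$ is the total number of steps.

\section{System Model}
This section presents SFL with Corrected Gradient Aggregation (SFL-CGA) and its communication cost.

\subsection{SFL-CGA Framework}
There are $N$ clients, with weights $\rho_n>0$ that sum to one. The cutting point divides the model into $\w=[\w^s;\w^c]$ and may follow any given schedule over the rounds. Fix $p>0$ and let $\pi_n=\min\{1,p\rho_n\}$. A round repeats the following operations $\tau$ times and ends with a global update.
\begin{itemize}
\item[1)] \textbf{Forward pass:} Each client draws a fresh, independent mini-batch and uploads its smashed data and labels.
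\item[2)] \textbf{Broadcast:} The server broadcasts the weighted average of the smashed-data gradients, as in SFL-GA.
\item[3)] \textbf{Sampled correction:} Independently with probability $\pi_n$, client $n$ also receives the difference between its own gradient and the average.
\item[4)] \textbf{Backward pass:} The local models take an SFL-GA step. A selected client also back-propagates its difference and saves the result for the global update.
\end{itemize}

\subsection{SFL-CGA Model}
A mini-batch $\xi$ yields the smashed data $\mathbf S=\ell(\w^c;\xi)\in\mathbb R^m$ and the loss $f(\w^s,\mathbf S;\xi)$, which depends on $\xi$ through the labels. Let $F_n(\w)$ be the expected loss of client $n$, and let $F=\sum_n\rho_nF_n$. At the local model $\w^n$ and mini-batch $\xi^n$, define
\[
\J^n=\partial\ell/\partial\w^c,\qquad \s^n=\nabla_{\mathbf S}f,\qquad \bar\s=\sum_n\rho_n\s^n .
\]
We take $\J^n$ and $\s^n$ to be square integrable, as they are for finite datasets. The ordinary gradient, the SFL-GA gradient and their difference are
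\begin{equation}
\hat\g^n=[\nabla_{\w^s}f;(\J^n)^\top\s^n],\qquad
\g^n=[\nabla_{\w^s}f;(\J^n)^\top\bar\s],\qquad
\rr^n=\hat\g^n-\g^n .
\end{equation}
Let $I^n_{t,i}$ indicate that client $n$ is selected in step $i$ of round $t$. Starting from $\w^n_{t,0}=\w_t$, the updates are
\begin{align}
\w^n_{t,i+1}&=\w^n_{t,i}-\gamma\g^n_{t,i},\qquad 0\le i<\tau,\label{local}\\
\w_{t+1}&=\w_t-\eta\sum_{i=0}^{\tau-1}\sum_{n=1}^N\rho_n\Big(\g^n_{t,i}+\lambda_t\frac{I^n_{t,i}}{\pi_n}\rr^n_{t,i}\Big).\label{global}
\end{align}
Here $\gamma\ge0$ is the local learning rate, $\eta>0$ is the global one, and $\lambda_t\in[0,1]$ weights the correction. The large factors $1/\pi_n$ never enter the local trajectories.

With $\lambda_t=0$ and $\gamma=\eta$, this is the averaged recursion analyzed in \cite{Liang}. That paper regards the client-side models as automatically identical. In general they are not, since $\J^n$ depends on the data of client $n$. We therefore let a separate aggregator form the client-side part of \eqref{global} once per round, as in \cite{Thapa}. Remark~\ref{noavg} treats the case without it.

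\subsection{Communication Model}
A vector in $\mathbb R^m$ occupies $m$ words of $b$ bits. As in \cite{Liang}, the convergence bounds neglect rounding. The selections come from a shared seed. For a fixed cutting point, the expected gradient feedback of SFL-CGA is at most $(1+p)bmK$ bits, compared with $bmK$ for SFL-GA and $NbmK$ for traditional SFL. The aggregator only combines what the clients send, and its traffic is not included in these figures.

\section{Theoretical Analysis}
We first bound the error of SFL-CGA, then tune the bound, and finally examine what the unchanged broadcast allows.

\subsection{Convergence Analysis}
The expectations in the following assumptions are conditional on the current local models.

\textbf{Assumption 1 (Smoothness).} Each $\nabla F_n$ is $L$-Lipschitz, and $F(\w_1)-\inf F\le\Delta$.

\textbf{Assumption 2 (Gradient noise).} We have $\E\hat\g^n=\nabla F_n(\w^n)$ and
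\begin{equation}\label{noise}
\E\|\hat\g^n-\nabla F_n(\w^n)\|^2\le\sigma^2,\quad
\E\|\g^n-\nabla F_n(\w^n)\|^2\le\sigma^2,\quad
\Var\Big(\sum_n\rho_n\g^n\Big)\le\sigma^2\sum_n\rho_n^2 .
\end{equation}

\textbf{Assumption 3 (Aggregation error).} In round $t$, $\|\E\rr^n\|^2\le\Gamma_t$ and $\E\|\rr^n\|^2\le\Lambda_t$.

The middle inequality of \eqref{noise} and the bound $\Gamma_t$ are assumed in \cite{Liang}. The other two inequalities of \eqref{noise} are used in the drift and variance estimates of its proof. The bound $\Lambda_t$ is no extra restriction, because \eqref{noise} gives $\E\|\rr^n\|^2\le4\sigma^2$. We may thus take $0<\Gamma_t\le\Lambda_t\le4\sigma^2$.

Let $\zeta^2=\sup_{\w}\sum_n\rho_n\|\nabla F_n(\w)-\nabla F(\w)\|^2$. The proof in \cite{Liang} uses one loss for all clients, which corresponds to $\zeta=0$. When $\gamma=0$, the terms containing $\zeta$ below are absent and $\zeta$ may be infinite. The next lemma bounds the progress in one round.

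\begin{lemma}\label{descent}
Let $L\eta\tau\le\frac12$ and $2L^2\gamma^2\tau(\tau-1)\le\frac15$, and set $V_t=\sigma^2\sum_n\rho_n^2+\lambda_t^2\Lambda_t/p$. Under Assumptions 1--3,
\begin{equation}
\begin{split}
\E[F(\w_{t+1})-F(\w_t)]\le{}&-\frac{\eta\tau}4\E\|\nabla F(\w_t)\|^2+\eta\tau(1-\lambda_t)^2\Gamma_t+L\eta^2\tau V_t\\
&+\frac54\eta\tau L^2\gamma^2(\tau-1)(\sigma^2+4\tau\Gamma_t+2\tau\zeta^2).
\end{split}
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

\begin{theorem}\label{main}
Under the conditions of Lemma~\ref{descent}, choose $\lambda_t=p\Gamma_t/(p\Gamma_t+L\eta\Lambda_t)$ and let $\bar\Gamma=\frac1T\sum_t\Gamma_t$. Then
\begin{equation}\label{new}
\begin{split}
\frac1T\sum_{t=1}^T\E\|\nabla F(\w_t)\|^2\le{}&\underbrace{\frac{4\Delta}{\eta\tau T}}_{\text{initial gap}}
+\underbrace{\frac4T\sum_{t=1}^T\Big(\frac1{\Gamma_t}+\frac p{L\eta\Lambda_t}\Big)^{-1}}_{\text{aggregation}}
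+\underbrace{4L\eta\sigma^2\sum_n\rho_n^2}_{\text{noise}}\\
&+\underbrace{5L^2\gamma^2(\tau-1)(\sigma^2+4\tau\bar\Gamma+2\tau\zeta^2)}_{\text{local drift}} .
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
Sum Lemma~\ref{descent} over $t$ and divide by $\eta\tau T/4$. For the stated $\lambda_t$, the quantity $(1-\lambda_t)^2\Gamma_t+\lambda_t^2L\eta\Lambda_t/p$ equals the summand of the aggregation term.
\end{proof}

\begin{remark}
The aggregation term is smaller than the floor in \eqref{old} for every $p>0$, and it vanishes with $\eta$. For $\gamma=0$, \eqref{new} improves \eqref{old} term by term and needs no heterogeneity bound. For $\gamma=\eta$, the step-size conditions are those used in the proof of \cite{Liang}. The drift term then also contains $\bar\Gamma$ and $\zeta^2$, which do not appear there because the drift is estimated along an unbiased trajectory of a common loss.
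\end{remark}

\subsection{Complexity and Scalability}
From now on the cutting point is fixed, so $\Gamma_t=\Gamma$ and $\Lambda_t=\Lambda$. Let $\rho_n=1/N$ and $\gamma=0$. Sum Lemma~\ref{descent} with a constant $\lambda\in\{0,1\}$, $V=\sigma^2/N+\lambda\Lambda/p$, and
\begin{equation}\label{eta}
\eta=\min\Big\{\frac1{2L\tau},\sqrt{\frac{\Delta}{LVK}}\Big\}.
\end{equation}
The better of the two values of $\lambda$ gives
\begin{equation}\label{rate}
\frac1T\sum_{t=1}^T\E\|\nabla F(\w_t)\|^2\le\frac{8L\Delta}T+8\sqrt{\frac{L\Delta\sigma^2}{NK}}+\min\Big\{4\Gamma,\ 8\sqrt{\frac{L\Delta\Lambda}{pK}}\Big\}.
\end{equation}
The first two terms are the rate of mini-batch SGD with individual feedback, and $p=N\Lambda/\sigma^2$ already attains that order. Removing the floor does not require more feedback in total. With $p=1$ and half as many rounds, SFL-CGA has the expected feedback volume of SFL-GA, and the right side of \eqref{rate} at most doubles.

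\begin{remark}\label{noavg}
The floor also disappears without the client-side aggregator. Take $\gamma=0$ and $\lambda=1$. Let client $n$ keep its own $\w^{c,n}$ and update it with the client-side block of $-\eta\sum_i(\g^n_{t,i}+I^n_{t,i}\rr^n_{t,i}/\pi_n)$. The objective is now $\tilde F=\sum_n\rho_nF_n(\w^s,\w^{c,n})$. It is $L$-smooth for the squared norm $\|\w^s\|^2+\sum_n\rho_n\|\w^{c,n}\|^2$. In this geometry each step is unbiased, with variance at most $\sigma^2+\sum_n\rho_n(\pi_n^{-1}-1)\Lambda\le\sigma^2+N\Lambda/p$. By \eqref{generic}, the average squared gradient norm of $\tilde F$ is at most $8L\tilde\Delta/T+8\sqrt{L\tilde\Delta(\sigma^2+N\Lambda/p)/K}$, where $\tilde\Delta$ is its initial gap.
\end{remark}

\subsection{Correction from the Broadcast Alone}
Independence of the mini-batches gives an exact expression for the client-side block of the bias:
\begin{equation}\label{bias}
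\E[(\J^n)^\top(\s^n-\bar\s)]=(1-\rho_n)\mathbf C^n+(\E\J^n)^\top(\E\s^n-\E\bar\s),
\end{equation}
where $\mathbf C^n=\E[(\J^n)^\top\s^n]-(\E\J^n)^\top\E\s^n$. At a common model, the last term vanishes for identically distributed data. A client can estimate the first term by itself, because the covariance of its Jacobian with the broadcast is $\rho_n\mathbf C^n$.

Accordingly, let $N\ge2$, $\rho_n=1/N$, $\gamma=0$, and let $\tau$ be even. Group the steps of a round into pairs, and mark the second step of a pair by a tilde. In both steps, replace the correction $\lambda_tI^n\rr^n/\pi_n$ in \eqref{global} by $[\mathbf 0;\mathbf c^n]$, where
\begin{equation}\label{cov}
\mathbf c^n=\frac{N-1}2(\J^n-\tilde\J^n)^\top(\bar\s-\tilde{\bar\s}).
\end{equation}
The server now sends exactly what it sends in SFL-GA.

\begin{theorem}\label{plain}
(a) Let Assumptions 1 and 2 hold, and let all clients have the same data distribution. Suppose that $\Var((\J^n)^\top\s^{n'})\le\chi^2$ for all $n,n'$ at each common model; this is always true with $\chi^2=9N\sigma^2$. With $V=2\sigma^2/N+32\chi^2$ and $\eta$ from \eqref{eta}, correction \eqref{cov} achieves
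\[
\frac1T\sum_{t=1}^T\E\|\nabla F(\w_t)\|^2\le\frac{8L\Delta}T+8\sqrt{\frac{L\Delta V}K}.
\]
(b) There are two instances satisfying Assumptions 1--3, with different client data but $\zeta=0$, that have the following property. Every method whose clients receive only $\bar\s$ from the server outputs a model $\hat\w$ with $\E\|\nabla F(\hat\w)\|^2\ge\Gamma$ on one of them.
\end{theorem}
\begin{proof}See Appendix~\ref{appB}.\end{proof}

\section{Problem Formulation and Downlink Optimality}
We now ask whether a different use of the downlink could beat \eqref{rate}.

\subsection{Problem Formulation}
A \emph{$B$-bit protocol} runs for $K$ steps and may use shared randomness. In each step, every client chooses a client-side model, which we call its query. It then draws a fresh mini-batch $\xi$ and observes $\xi$, $\mathbf S$ and $\J$. As usual in oracle complexity, $\ell$ is accessible only through these evaluations. The clients may pool all their information after every step.

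The server knows $f$ and sees everything the clients see. The clients have no direct access to $f$. The server sends them arbitrary self-delimiting binary messages, of expected total length at most $B$. Finally, the clients output $\hat\w^c$ and the server outputs $\hat\w^s$. This model covers averaging, sampling, superposition, quantization and error feedback, with or without client-side aggregation. We consider
\begin{equation}
\mathcal P1:\qquad\mathcal E^*=\inf_{B\text{-bit protocols}}\ \sup_{\text{instances}}\ \E\|\nabla F(\hat\w)\|^2 .
\end{equation}
The instances have $\rho_n=1/N$, smashed dimension $m$ and any model dimension. They satisfy Assumptions 1--3 for every choice of local models.

\subsection{Lower Bound}
\begin{theorem}\label{lower}
Let $m\ge2$, $B>0$ and $0<\Gamma\le\Lambda\le4\sigma^2$. Define
\[
\mathcal E_0=\min\Big\{L\Delta,\ \frac{L\Delta}K+\sqrt{\frac{L\Delta\sigma^2}{NK}}\Big\},\qquad
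\mathcal E_1=\min\Big\{L\Delta,\ \Gamma,\ \sqrt{\frac{L\Delta\Lambda m}B}\Big\}.
\]
If $m\Lambda\ge\mathcal E_1\ln(N(K+2))$, then $\mathcal E^*\ge c_0(\mathcal E_0+\mathcal E_1)$ for an absolute constant $c_0>0$. This holds even if all clients have the same data distribution.
\end{theorem}
\begin{proof}See Appendix~\ref{appC}.\end{proof}

Since $\mathcal E_1\le\Lambda$, the condition holds whenever $m\ge\ln(N(K+2))$. For any fixed $m$, it also holds for all large $K$ when $B$ is proportional to $K$.

\begin{remark}
Let $p\ge1$ and $B=(1+p)bmK$, and let SFL-CGA output a uniformly random iterate. Suppose that $\tau=1$ or $T\ge N\tau L\Delta/\sigma^2$. Then the smaller of \eqref{rate} and the trivial bound $\|\nabla F(\w_1)\|^2\le2L\Delta$ is $O(\mathcal E_0+\sqrt b\,\mathcal E_1)$. For a fixed word length, \eqref{rate} therefore has the optimal dependence on $L,\Delta,\sigma,\Gamma,\Lambda,N,K$ and $p$.
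\end{remark}

\begin{remark}
With one vector per step and large $K$, the worst-case error is $\Omega(\sqrt{L\Delta\Lambda/(bK)})$, with a coefficient that does not decrease in $N$. Hence no protocol with the downlink of SFL-GA attains the $1/\sqrt{N\tau T}$ rate discussed in \cite[Sec.~III-B]{Liang}. To match individual feedback for large $K$, a protocol needs $\Omega(mN\Lambda/\sigma^2)$ bits per step. SFL-CGA does so with $m(1+N\Lambda/\sigma^2)$ words.
\end{remark}

\section{Conclusion}
We showed that the error floor of gradient aggregation can be removed with a downlink whose size is independent of the number of clients. A sampled correction does this for arbitrary data, and a local covariance correction suffices for identically distributed data. The remaining cost, $\min\{\Gamma,\sqrt{L\Delta\Lambda/(pK)}\}$, is unavoidable for $p\ge1$ up to the word-length factor. The results are theoretical, and the lower bound assumes fresh mini-batches and unrestricted model dimension. Protocols that revisit a small dataset, and the optimal dependence on $\tau$ when rounds are few, remain open.

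\appendices
\section{Proof of Lemma~\ref{descent}}\label{appA}
Fix $t$ and drop it from the notation, except in $\w_t$. Let $\E_i$ and $\Var_i$ be conditional on the history before step $i$. Let $\mathbf G_i$ be the inner sum in \eqref{global}. Its conditional mean is
\begin{equation}\label{mean}
\mathbf H_i=\sum_n\rho_n\nabla F_n(\w^n_i)-(1-\lambda)\sum_n\rho_n\E_i\rr^n_i .
\end{equation}
Averaging $\mathbf G_i$ over the selections alone gives $(1-\lambda)\sum_n\rho_n\g_i^n+\lambda\sum_n\rho_n\hat\g_i^n$. By \eqref{noise}, independence of the $\hat\g^n_i$, and convexity, this vector has variance at most $\sigma^2\sum_n\rho_n^2$. The selections add
\[
\lambda^2\sum_n\rho_n^2(\pi_n^{-1}-1)\E_i\|\rr^n_i\|^2\le\lambda^2\Lambda/p,
\]
because $\pi_n^{-1}-1\le1/(p\rho_n)$. Thus $\Var_i(\mathbf G_i)\le V$.

Let $\bar{\mathbf G}$ and $\bar{\mathbf H}$ be the averages over $i$. The $\mathbf G_i-\mathbf H_i$ are martingale differences, so $\E\|\bar{\mathbf G}\|^2\le2V/\tau+2\E\|\bar{\mathbf H}\|^2$. Using smoothness, polarization and $L\eta\tau\le\frac12$, we get
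\begin{align}
\E[F(\w_{t+1})-F(\w_t)]&\le-\eta\tau\E\langle\nabla F(\w_t),\bar{\mathbf H}\rangle+L\eta^2\tau^2\E\|\bar{\mathbf H}\|^2+L\eta^2\tau V\notag\\
&\le-\frac{\eta\tau}2\E\|\nabla F(\w_t)\|^2+\frac{\eta\tau}2\E\|\nabla F(\w_t)-\bar{\mathbf H}\|^2+L\eta^2\tau V.\label{basic}
\end{align}

To bound the middle term, define
\[
\psi_i^2=\sum_n\rho_n\E\|\w^n_i-\w_t\|^2,\qquad \psi^2=\frac1\tau\sum_{i<\tau}\psi_i^2,\qquad Q^2=\E\|\nabla F(\w_t)\|^2+\zeta^2,
\]
and let $\alpha=L^2\gamma^2\tau(\tau-1)\le\frac1{10}$. Each $\g^n_j$ is the sum of a martingale difference of variance at most $\sigma^2$ and the vector
\[
\nabla F_n(\w_t)+[\nabla F_n(\w^n_j)-\nabla F_n(\w_t)]-\E_j\rr^n_j .
\]
Apply Minkowski's inequality to \eqref{local}, and use $\sum_{j<i}\psi_j\le\sqrt{i\tau}\,\psi$. This yields
\[
\psi_i\le\gamma\sigma\sqrt i+\gamma L\sqrt{i\tau}\,\psi+\gamma i(\sqrt\Gamma+Q).
\]
Over $0\le i<\tau$, the mean of $i$ is $(\tau-1)/2$ and the mean of $i^2$ is at most $\tau(\tau-1)/3$. Taking root mean squares gives
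\[
(1-\sqrt{\alpha/2})L\psi\le L\gamma\sigma\sqrt{(\tau-1)/2}+\sqrt{\alpha\Gamma/3}+\sqrt{\alpha/3}\,Q,
\]
where $(1-\sqrt{\alpha/2})^{-2}\le\frac53$. By \eqref{mean}, $(\E\|\nabla F(\w_t)-\bar{\mathbf H}\|^2)^{1/2}\le(1-\lambda)\sqrt\Gamma+L\psi$. Substituting the bound on $L\psi$ leaves four terms. The Cauchy--Schwarz inequality with weights $\frac12,\frac13,\frac1{18},\frac19$ then gives
\[
\E\|\nabla F(\w_t)-\bar{\mathbf H}\|^2\le2(1-\lambda)^2\Gamma+\tfrac52L^2\gamma^2(\tau-1)\sigma^2+10\alpha\Gamma+5\alpha Q^2 .
\]
Insert this in \eqref{basic}, and use $5\alpha\le\frac12$ on the gradient part of $Q^2$. The lemma follows. \hfill$\square$

The derivation of \eqref{basic} also applies, with $\bar{\mathbf H}=\nabla F(\w_t)$, to any update $\w_{t+1}=\w_t-\eta\tau\bar{\mathbf G}$ whose direction is unbiased and has variance at most $V/\tau$. With \eqref{eta}, such an update satisfies
\begin{equation}\label{generic}
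\frac1T\sum_{t=1}^T\E\|\nabla F(\w_t)\|^2\le\frac{8L\Delta}T+8\sqrt{\frac{L\Delta V}K}.
\end{equation}

\section{Proof of Theorem~\ref{plain}}\label{appB}
(a) The two steps of a pair are independent and identically distributed, so $\E\mathbf c^n=(1-1/N)\mathbf C^n$. By \eqref{bias}, the update is unbiased. Next, write
\[
\frac1N\sum_n\mathbf c^n=\frac{N-1}{2N^2}\sum_{n,n'}\mathbf X_{nn'},\qquad \mathbf X_{nn'}=(\J^n-\tilde\J^n)^\top(\s^{n'}-\tilde\s^{n'}).
\]
Each $\mathbf X_{nn'}$ is a signed sum of four vectors of variance at most $\chi^2$, so its variance is at most $16\chi^2$. Terms with different index sets $\{n,n'\}$ are uncorrelated. Indeed, either they are independent, or some client occurs in exactly one factor, and that factor has mean zero. At most $2N^2$ ordered pairs of terms share an index set. Hence $\Var(\frac1N\sum_n\mathbf c^n)\le8\chi^2$.

The average direction of a pair thus has variance at most $2\cdot\sigma^2/(2N)+16\chi^2$. Averaging $\tau/2$ independent pairs gives variance at most $V/\tau$, and \eqref{generic} applies.

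It remains to justify $\chi^2=9N\sigma^2$. The case $n=n'$ follows from \eqref{noise}. For $n\ne n'$, consider
\[
\mathbf Y=\frac1{N-1}\sum_{k\ne n}(\J^n)^\top\s^k=\frac{N(\J^n)^\top\bar\s-(\J^n)^\top\s^n}{N-1}.
\]
By \eqref{noise}, $\Var(\mathbf Y)\le(\frac{N+1}{N-1})^2\sigma^2\le9\sigma^2$. The law of total variance, conditional on $\J^n$, gives $\Var((\J^n)^\top\s^{n'})\le(N-1)\Var(\mathbf Y)$.

(b) Take two clients of equal weight, a scalar client-side model $w$ started at $0$, and $\theta\in\{\pm1\}$. Client $n$ has a single sample, with label $y=(-1)^n$ and smashed data $\mathbf S=(Lw^2/2,\,yw)$. Let $f=S_1+\theta\sqrt\Gamma\,yS_2$. Then $F_1=F_2=Lw^2/2+\theta\sqrt\Gamma w$, and the assumptions hold with $\sigma^2=\Lambda=\Gamma$ and $\Delta=\Gamma/(2L)$. The broadcast is always $(1,0)$, so the law of $\hat w$ does not depend on $\theta$. The average of $\E(L\hat w+\theta\sqrt\Gamma)^2$ over both signs is at least $\Gamma$. \hfill$\square$

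\section{Proof of Theorem~\ref{lower}}\label{appC}
We construct one objective and split it in two ways, one for $\mathcal E_0$ and one for $\mathcal E_1$. The loss does not depend on $\w^s$, so we write $\w=\w^c$. The initial model is $\mathbf 0$.

\subsection{The Objective}
Let $\w=(\x_1,\dots,\x_M)$ with $\x_k\in\mathbb R^d$, and fix \emph{links} $\uu_1,\dots,\uu_M\in\{\pm d^{-1/2}\}^d$. Set
\[
h(\x)=\x/\sqrt{1+\|\x\|^2},\qquad a_k=\langle\uu_k,h(\x_k)\rangle,\qquad a_0=1 .
\]
Fix a smooth nondecreasing function $\Theta$ that is $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$, and let $\Psi(a)=\Theta(a/2)$. Define
\begin{align*}
\Phi&=\frac{\|\w\|^2}{16}-\sum_{k=1}^M\Psi(a_{k-1})(1+a_k),&
A_k&=\Psi(a_{k-1})\prod_{i=k}^M(1-\Theta(a_i)),\\
R&=\sum_{k=1}^MA_ka_k,& P&=\Phi+R .
\end{align*}
\emph{Truncation at level $j$} replaces $\Theta(a_i)$ and $\Psi(a_i)$ by $0$ for all $i>j$.

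\begin{lemma}\label{chain}
There are absolute constants $L_0,C\ge1$ such that the following hold.
\begin{itemize}
\item[(i)] $\nabla\Phi$ is $L_0$-Lipschitz, and $\Phi(\mathbf 0)-\inf\Phi\le2M$.
\item[(ii)] If $a_M<\frac12$, then $\|\nabla\Phi\|\ge\frac1{32}$.
\item[(iii)] With or without truncation, at most one $A_k$ is nonzero at any point, and the others have zero gradient there. Moreover, $\|\nabla(A_k\langle\mathbf e,h(\x_k)\rangle)\|\le C$ for every unit vector $\mathbf e$. In particular, $\|\nabla R\|\le C$.
\item[(iv)] After truncation at level $j$, the functions $P$ and $A_k$ involve only the links $\uu_1,\dots,\uu_j$, and $A_k=0$ for $k>j+1$. If $a_i(\w)<\frac18$ for all $i>j$, this truncation changes nothing near $\w$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $\|h\|\le1$, and the first two derivatives of $h$ are bounded in operator norm independently of $d$. Each summand of $\Phi$ therefore has a bounded Hessian, and each block occurs in at most two summands. Also, $\Phi\ge-2M$ and $\Phi(\mathbf 0)\le0$.

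(ii) Let $k$ be the first index with $a:=a_k<\frac12$, so that $\Psi(a_{k-1})=1$. Write $\y=h(\x_k)$ and $\nu=\sqrt{1+\|\x_k\|^2}$. The Jacobian of $h$ is $(\mathbf I-\y\y^\top)/\nu$, and $\|\y\|^2=1-\nu^{-2}$. Therefore
\[
\nabla_{\x_k}\Phi=\frac\nu8\y-\frac\kappa\nu(\uu_k-a\y),
\]
where $\kappa=1+\Psi'(a_k)(1+a_{k+1})\ge1$ for $k<M$, and $\kappa=1$ for $k=M$. It follows that
\[
\langle\nabla_{\x_k}\Phi,\y-\uu_k\rangle=\frac\nu8(\|\y\|^2-a)+\frac\kappa\nu\Big(1-a^2-\frac a{\nu^2}\Big).
\]
The last bracket is at least $\frac14$ when $0\le a<\frac12$, and at least $\nu^{-2}$ when $a<0$. If $\nu\ge2$, the first term is at least $\frac1{16}$ and the second is positive. If $\nu<2$, the first term is at least $\frac\nu8(\|\y\|^2-\|\y\|)\ge-\frac1{16}$ and the second is at least $\frac18$. The claim follows from $\|\y-\uu_k\|\le2$.

(iii) Suppose that $A_k\ne0$. For each $i\ge k$, either $a_i<\frac14$ or the index $i$ is truncated. Thus the factor $\Psi(a_i)$ vanishes, and $A_{k'}=0$ for all $k'>k$. A nonnegative smooth function has zero gradient at its zeros.

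For the gradient bound, note that the $\nabla a_i$ lie in different blocks and have norm at most $1$. Since $\Theta\ge0$, we have $(\Theta')^2\le2\|\Theta''\|_\infty\Theta$. Hence
\[
\Big\|\nabla\prod_i(1-\Theta(a_i))\Big\|^2\le2\|\Theta''\|_\infty\sum_i\Theta(a_i)\prod_{i'\ne i}(1-\Theta(a_{i'}))\le2\|\Theta''\|_\infty ,
\]
because the sum is the probability that exactly one of several independent events occurs. We can take $C=1+\|\Psi'\|_\infty+\sqrt{2\|\Theta''\|_\infty}$.

(iv) For $j<M$, truncation gives $A_{j+1}=\Psi(a_j)$, so the terms in $a_{j+1}$ cancel in $\Phi+R$. The remaining claims follow directly from the definitions.
\end{proof}

Draw the links independently and uniformly. We say that $\w$ \emph{hits} link $i$ if $a_i(\w)\ge\frac18$. By Hoeffding's inequality, a point independent of $\uu_i$ hits link $i$ with probability at most
\[
\delta=e^{-d/128}.
\]

Both splits below have a loss that is linear in $\mathbf S$ and has mean $\Phi$. We describe them unscaled, and then replace $\ell(\w;\xi)$ by $(L_0\varepsilon^2/L)\,\ell(L\w/(L_0\varepsilon);\xi)$. This multiplies all gradients in $\w$ by $\varepsilon$. Assumption~1 then holds whenever
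\[
M\le M_0:=\lfloor L\Delta/(2L_0\varepsilon^2)\rfloor .
\]
We take $\varepsilon^2=c\mathcal E_0$ or $\varepsilon^2=c\mathcal E_1$, with $c$ a sufficiently small absolute constant. Then $M_0\ge L\Delta/(4L_0\varepsilon^2)\ge1$. In each case it suffices to show that the output has $a_M<\frac12$ with probability at least $\frac12$. By Lemma~\ref{chain}(ii), some fixed instance then has $\E\|\nabla F(\hat\w)\|^2\ge\varepsilon^2/2048$. We count the output as a query in step $K+1$.

\subsection{The Term $\mathcal E_0$}
Let $\varepsilon^2=c\mathcal E_0$, $M=M_0$ and $q=C^2\varepsilon^2/(C^2\varepsilon^2+\sigma^2)$. A sample is $\beta\sim\mathrm{Bernoulli}(q)$, the smashed data are $(P-\beta R/q,0,\dots,0)$, and the loss is their first entry. Then $\rr^n=\mathbf 0$, and the scaled gradients are independent with variance at most $C^2\varepsilon^2(1-q)/q=\sigma^2$. All the assumptions hold.

Call a step active if some client draws $\beta=1$. Consider a modified run that answers each step with truncation at level $j$, where $j$ is the number of earlier active steps, capped at $M$. By Lemma~\ref{chain}(iv), these answers involve $\uu_1,\dots,\uu_j$, and they involve $\uu_{j+1}$ only if the step is active. Given the samples and the seed, queries made at level $j$ therefore depend only on $\uu_1,\dots,\uu_j$. The probability that any query hits a link above its level is at most $N(K+1)M\delta$, which is below $\frac14$ for large $d$. Without such a hit, the modified and true runs coincide.

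The expected number of active steps, divided by $M$, is at most
\[
\frac{K\min\{1,Nq\}}M\le4L_0\min\Big\{\frac{K\varepsilon^2}{L\Delta},\frac{C^2NK\varepsilon^4}{L\Delta\sigma^2}\Big\}\le4L_0\max\{2c,4C^2c^2\}\le\frac14 .
\]
By Markov's inequality, the final level is $M$ with probability at most $\frac14$. So the output misses link $M$ with probability at least $\frac12$.

\subsection{The Term $\mathcal E_1$}
\emph{Parameters.} Let $\varepsilon^2=c\mathcal E_1$ and
\[
\mu=m-1,\qquad D=\lfloor\Lambda/(16C^2\varepsilon^2)\rfloor,\qquad d=\mu D,\qquad M=\min\{M_0,K+2\}.
\]
Since $\varepsilon^2\le c\Lambda$, we have $D\ge1$ and $d\ge m\Lambda/(64C^2c\mathcal E_1)$. For small $c$, the hypothesis of the theorem gives $d\ge1024\ln(N(K+2))$. Using also $\mathcal E_1^2\le L\Delta\Lambda m/B$, we obtain
\begin{equation}\label{par}
N(K+2)^2\sqrt\delta\le\frac18,\qquad M_0d\ge\frac{B}{256L_0C^2c^2}\ge2048B .
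\end{equation}

\emph{The split.} A sample consists of a label $(y,\mathbf z')$ and indices $i_1,\dots,i_\mu$. These are independent and uniform, with $y\in[8N^2K^2]$, $\mathbf z'\in\{\pm1\}^\mu$ and $i_l\in[d]$. The instance contains a table $Z:[8N^2K^2]\to\{\pm1\}^\mu$, drawn uniformly and independently of the links. The \emph{mask} $\mathbf z$ of a sample is the entrywise product of $\mathbf z'$ and $Z(y)$. Define
\begin{equation}\label{split}
S_0=P,\qquad S_l=-\frac d\mu z_l\sum_kA_k\,u_{k,i_l}h_{i_l}(\x_k)\quad(l\in[\mu]),\qquad f=S_0+\sum_lz_lS_l .
\end{equation}
For every table, $\mathbf z$ is uniform, $\s=(1,\mathbf z)$, and $\E f=P-R=\Phi$.

\emph{The assumptions.} For arbitrary local models,
\[
(\J^n)^\top\s^{n'}=\nabla P(\w^n)-\frac1\mu\sum_lz^n_lz^{n'}_l\mathbf v^n_l,\qquad \mathbf v_l=d\,\nabla\sum_kA_ku_{k,i_l}h_{i_l}(\x_k).
\]
The summands are independent over $l$. By Lemma~\ref{chain}(iii), $\|\mathbf v_l\|\le C\sqrt d$, so each product $(\J^n)^\top\s^{n'}$ has variance at most $C^2D$. Its mean is $\nabla\Phi(\w^n)$ for $n'=n$, and $\nabla P(\w^n)$ otherwise. Since $\|\nabla R\|\le C$, it follows that
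\[
\|\E\rr^n\|^2\le C^2,\qquad \E\|\rr^n\|^2\le5C^2D,\qquad \E\|\g^n-\nabla\Phi(\w^n)\|^2\le2C^2D .
\]
Products with disjoint client indices are independent, and each product shares an index with at most $4N$ products. Hence $\Var(\frac1N\sum_n\g^n)\le4C^2D/N$. After scaling, Assumptions 2 and 3 follow from $C^2\varepsilon^2\le\Gamma$ and $16C^2D\varepsilon^2\le\Lambda\le4\sigma^2$.

\emph{Step 1: Links are found in order.} Define a \emph{truncated run} with a level $j$, initially $0$. In each step the clients submit their queries. If $j<M$ and some query hits link $j+1$, the level rises by one. All queries are then answered by \eqref{split}, truncated at the current level. A \emph{skip} occurs if a query hits a link $i\ge j+2$, where $j$ is the level at the start of its step. If there is no skip, Lemma~\ref{chain}(iv) shows that the truncated and true runs coincide.

Answers and tests at level $j$ involve only $\uu_1,\dots,\uu_{j+1}$, and $f$ involves only $Z$. Thus, until the level reaches $i-1$, the whole run is independent of $\uu_i$. This includes the server's messages. By \eqref{par}, a skip has probability at most $N(K+1)M\delta\le\frac18$.

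\emph{Step 2: A fixed message string is of little use.} Fix a string of $\lfloor8B\rfloor$ bits. Consider the truncated run in which the clients read this string in place of the server's messages, and stop if it runs out. Condition on the seed and on all samples, and suppose that the $NK$ values of $y$ are distinct.

At a query, let $k$ index the only nonzero truncated $A_k$, and set $\omega_l=\sqrt d\,z_lu_{k,i_l}$. If there is no such $k$, or if the run has stopped, set $\omega_l=z_l$. By Lemma~\ref{chain}(iii) and (iv), the answer $(\mathbf S,\J)$ at level $j$ is determined by the query, the sample, these signs, and $\uu_1,\dots,\uu_j$.

The index $k$ is determined by the links and the earlier masks. The current mask is uniform and independent of both, because its table entry has not been used before. By induction, the array $\omega$ of all these signs is uniform and independent of the links.

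Now fix steps $t_1<\dots<t_M$. The event that the first $j$ rises occur at $t_1,\dots,t_j$ is determined by $\omega,\uu_1,\dots,\uu_j$. So are the queries that would be made at $t_{j+1}$ if the level then stayed at $j$. Given these variables, those queries hit link $j+1$ with probability at most $N\delta$. The level therefore rises at exactly $t_1,\dots,t_M$ with probability at most $(N\delta)^M$. Summing over the choices of steps, this run reaches level $M$ with probability at most $\binom{K+1}M(N\delta)^M$.

\emph{Step 3: Union over the strings.} If $M=K+2$, no run reaches level $M$. Otherwise $M=M_0$. Given distinct values of $y$, \eqref{par} then bounds the probability that some string leads to level $M$ by
\[
2^{8B}\big((K+1)N\delta\big)^M\le2^{8B}8^{-M}e^{-Md/256}\le\frac18 .
\]
Suppose that the output of the true run hits link $M$. Then at least one of four events occurs:
\begin{itemize}
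\item the truncated run has a skip;
\item two samples have the same value of $y$;
\item the true messages have total length above $8B$;
\item the values of $y$ are distinct and some string leads to level $M$.
\end{itemize}
Indeed, if the first three fail, the true messages padded with zeros form such a string. Each event has probability at most $\frac18$: the first by Step~1, the second by a union bound, the third by Markov's inequality, and the fourth by the last display. The output thus misses link $M$ with probability at least $\frac12$.

The two splits together give $\mathcal E^*\ge c\max\{\mathcal E_0,\mathcal E_1\}/2048$, which proves the theorem. \hfill$\square$

\end{document}
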